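# Deterministic Single-Sink Buy-at-Bulk from Independent Rent-or-Buy Trees

Claude

*Autonomous unpublished manuscript*

**Abstract** The single-sink buy-at-bulk problem with splittable flow has a deterministic 27.72-approximation algorithm, due to van Zuylen (Algorithmica 60:110–151, 2011), who also bounds the integrality gap of a natural linear program by 27.72. Her proof derandomizes a multi-stage sampling algorithm in which each stage determines the input of the next. We give a short proof of both statements, with the smaller constant $28/\ln 3<25.49$. For each selected cable type we compute one rent-or-buy tree on the original weights, independently of the other trees. A rounding lemma then joins the trees into a feasible network. The result holds for arbitrary positive rational weights, capacities and cable prices. The only network design result that the proof imports is the factor 2 between a minimum spanning tree and the Steiner cut relaxation.

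**Keywords** Approximation algorithms · Derandomization · Buy-at-bulk · Integrality gap

## 1 Introduction

In the single-sink buy-at-bulk problem, traffic from many sources must reach one sink, and capacity is sold in cables of several sizes. An instance has a connected undirected graph $G=(V,E)$ with lengths $c_e\ge0$, a sink $t$, and a set $\mathcal S\subseteq V\setminus\{t\}$ of $n$ sources with weights $w_s>0$. There are $K$ cable types. A cable of type $k$ has capacity $u_k>0$ and price $\sigma_k>0$ per unit length, and we call $\rho_k=\sigma_k/u_k$ its *rate*. All data are rational. Any number of cables may be placed on an edge. We seek the cheapest installation in which all sources can send their weights to $t$ at once, where flow may be split among paths.

A basic special case is rent-or-buy. Here, per unit length, unlimited capacity can be bought for $\sigma$, and each unit of capacity can be rented for $\rho$. One buys a tree containing the sink and rents a shortest path from each source to the tree. A good tree is obtained by spanning a random sample of the sources, and this algorithm has a short derandomization.

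The sampling algorithm for several cable types is much harder to derandomize. It builds a tree, uses it to gather the weights at fewer sources, and samples the next tree from those sources. Every decision therefore affects all later trees. We avoid this by building all the trees before moving any weight. Each source then has a fixed route through the trees, with a known price, and it only remains to round the amounts on these routes to whole cables.

### 1.1 Related Work

Guha, Meyerson and Munagala [7] gave the first constant-factor algorithm, and Talwar [11] proved an integrality gap of at most 216 for a linear programming (LP) relaxation. The Sample-Augment algorithm is due to Gupta, Kumar and Roughgarden [9]; see also [8]. Grandoni and Italiano [5] lowered its expected ratio to 24.92 by a careful choice of cable types, and Grandoni and Rothvoß [6] lowered it to 20.41.

Williamson and van Zuylen [13] derandomized the rent-or-buy algorithm by applying conditional expectations to an upper bound derived from an LP. Van Zuylen [12] stated this method in general form, with a proof of a few lines, and applied it to several single-stage problems. About half of her paper is devoted to the extension to buy-at-bulk, which gives a deterministic ratio and an integrality gap of at most 27.72 [12, Theorem 27]. That is the theorem we reprove. We do not revisit her other applications.

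The work closest in outline to ours is that of Goel and Post [2]. They also solve rent-or-buy instances independently, and they join the solutions by light approximate shortest-path trees. The resulting tree is good for all concave cost functions at once. Their deterministic ratio is 55.58, however, and the usual passage from concave costs to cables loses another factor of 2. Zhao and Xiao [14] recently used their construction for a facility location generalization. Gupta, Ravi, Talwar and Umboh [10, Sect. 2.2] analyze an online algorithm by means of one rent-or-buy instance for each pair of consecutive cable types. The geometric sum in our Theorem 5 is of the same kind as theirs.

### 1.2 Our Results

We give a deterministic polynomial-time algorithm whose cost is at most $28/\ln3<25.49$ times the value of the LP used in [12]. This implies both the approximation guarantee and the integrality gap bound proved there; see Table 1.

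**Table 1** Guarantees for single-sink buy-at-bulk with splittable flow

| Reference | Deterministic | Ratio | Bounds the gap of the LP in [12] |
|---|---|---|---|
| Grandoni and Italiano [5] | no | 24.92 | no |
| Grandoni and Rothvoß [6] | no | 20.41 | no |
| van Zuylen [12] | yes | 27.72 | yes |
| Theorem 5 | yes | 25.49 | yes |

Since no tree depends on an earlier decision, several parts of the proof in [12] disappear:

- the induction on the distribution of the weights;
- the estimates for the cost of trees that have not yet been sampled;
- the return of gathered weight to random sources, and its derandomization.

We also replace the cable selection rule of [5], whose six-case bound is quoted in [12], by rounding to a geometric grid.

Most of our tools are known, and we include their proofs. The rounding in Lemma 1 is the redistribution procedure of [8, 9]. Choosing among its outcomes by a linear function is an idea from [12]. Lemma 3 is a weighted form of the argument in [9, 13], with the LP solution divided into bought and rented parts as in [12]. Pruning the cable types to a geometric sequence goes back to [7], and shifting a geometric grid at random is a standard device (see, e.g., [4]). Our contribution is the way of joining arbitrary trees in Theorem 2, and the short analysis that it allows.

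Section 2 shows how to join trees, and Sect. 3 shows how to find them. In Sect. 4.1 we select the cable types and complete the proof. Section 4.2, which the main result does not need, explains how to substitute other rent-or-buy algorithms. Section 5 contains closing remarks.

## 2 General Framework

Let $\ell$ denote shortest-path distance in $G$. By a *tree* we mean a tree rooted at $t$ whose vertices belong to $V$ and whose edges are arbitrary pairs $\{v,v'\}$, of length $\ell(v,v')$. A cable on such a pair is laid along a shortest path of $G$. We write $\ell(T)$ for the total length of a tree $T$, and

$$R(T)=\sum_{s\in\mathcal S}w_s\,\ell(s,V(T))$$

for the weighted distance from the sources to $T$.

We first show that one cable of capacity $u$ on each edge of a tree is enough to round weights held on the tree to multiples of $u$.

**Lemma 1** *Given a tree $T$, a map $\pi:\mathcal S\to V(T)$, a rational $u>0$ and vectors $a,\phi\in\mathbb Q_{\ge0}^{\mathcal S}$, we can compute in polynomial time a vector $a'$ of nonnegative integer multiples of $u$ such that*

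(i) *some flow on $T$, of at most $u$ on each edge, has net outflow $\sum_{s:\pi(s)=v}(a_s-a'_s)$ at every vertex $v\ne t$;*

(ii) *$\phi\cdot a'\le\phi\cdot a$.*

*Proof* Number the sources $1,\dots,n$ in the order in which a depth-first search from $t$ first visits their images under $\pi$. The sources mapped below any edge of $T$ then form an interval. For $\theta\in[0,1)$ define

$$A_j=\frac{a_1+\dots+a_j}{u},\qquad N_j=\lfloor A_j+\theta\rfloor,\qquad a'_j=u\,(N_j-N_{j-1}),$$

where $A_0=N_0=0$.

On an edge whose interval is $\{i+1,\dots,j\}$, send towards the root the signed amount

$$\sum_{s=i+1}^{j}(a_s-a'_s)=u\big[(A_j+\theta-N_j)-(A_i+\theta-N_i)\big].$$

Both terms in parentheses lie in $[0,1)$, so this amount is less than $u$ in absolute value. Subtracting the amounts on the child edges of $v$ from the amount on its parent edge leaves the required net outflow. Thus (i) holds for every $\theta$.

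If $\theta$ is uniform, then $\mathbb E[N_j]=A_j$, so $\mathbb E[a']=a$ and some $\theta$ satisfies (ii). Each $N_j$ is a right-continuous step function of $\theta$ that can jump only at $\lceil A_j\rceil-A_j$. It therefore suffices to try these values for $j=0,\dots,n$. □

The next theorem turns a sequence of trees into a solution. The trees need not be nested, and the capacities need not divide one another.

**Theorem 2** *Take any $m\ge1$ cable types, numbered $1,\dots,m$, and any trees $T_1,\dots,T_{m+1}$ such that $T_1$ contains all sources and $T_{m+1}=\{t\}$. We can compute in polynomial time a feasible buy-at-bulk solution of cost at most*

$$\sum_{i=1}^m\Big(\sigma_i\,\ell(T_i)+\rho_i\big(R(T_i)+R(T_{i+1})\big)\Big).\tag{1}$$

*Proof* Let $\pi_i(s)$ be a vertex of $T_i$ nearest to $s$, with $\pi_1(s)=s$ and $\pi_{m+1}(s)=t$. We regard $\pi_1(s),\dots,\pi_{m+1}(s)$ as a route whose $i$-th leg uses cable type $i$. From $T_i$ onwards, the price of this route per unit of weight is

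$$\phi^i_s=\sum_{h=i}^m\rho_h\,\ell\big(\pi_h(s),\pi_{h+1}(s)\big).$$

In particular, $\phi^{m+1}=0$.

Put $a^0=w$. For $i=1,\dots,m$, let $a^i$ be the vector that Lemma 1 returns for $T_i,\pi_i,u_i,a^{i-1},\phi^i$. Install one cable of type $i$ on each edge of $T_i$. For each source $s$, also install $a^i_s/u_i$ cables of type $i$ between $\pi_i(s)$ and $\pi_{i+1}(s)$. These integers have polynomial encoding length, since the rounding gives $a^i_s\le a^{i-1}_s+u_i$.

*Feasibility.* The cables of type $i$ can carry the flow of Lemma 1(i), together with $a^i_s$ units from $\pi_i(s)$ to $\pi_{i+1}(s)$ for every $s$. The combined net outflow at $v\ne t$ is

$$\sum_{s:\pi_i(s)=v}a^{i-1}_s-\sum_{s:\pi_{i+1}(s)=v}a^i_s .$$

The sum over $i$ telescopes to $w_v$ if $v$ is a source, and to $0$ otherwise. A path decomposition of the total flow, with cycles discarded, thus sends $w_s$ units from each $s$ to $t$ within the installed capacity.

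*Cost.* The cables on the trees cost $\sum_i\sigma_i\ell(T_i)$. By Lemma 1(ii), the remaining cables of type $i$ cost

$$(\phi^i-\phi^{i+1})\cdot a^i\le\phi^i\cdot a^{i-1}-\phi^{i+1}\cdot a^i.$$

The right-hand sides telescope to $\phi^1\cdot w$. Finally, $\ell(\pi_i(s),\pi_{i+1}(s))\le\ell(s,\pi_i(s))+\ell(s,\pi_{i+1}(s))$, and hence $\phi^1\cdot w\le\sum_i\rho_i(R(T_i)+R(T_{i+1}))$. □

## 3 Derandomization of the Rent-or-Buy Step

For $y\in\mathbb R^E$ let $c(y)=\sum_ec_ey_e$, and let $y(\delta(X))$ be the sum of $y$ over the edges with exactly one end in $X$. We use the relaxation from [12, Sect. 4.3]. It minimizes $\sum_k\sigma_k\,c(z^k)$ over $x,z\ge0$ subject to

$$\sum_kx^{s,k}(\delta(X))\ge w_s\qquad\text{for all } X\subseteq V\setminus\{t\},\ s\in X\cap\mathcal S,\tag{2}$$

$$\sum_sx^{s,k}_e\le u_kz^k_e\qquad\text{for all } e,k,\tag{3}$$

$$x^{s,k}_e\le w_sz^k_e\qquad\text{for all } e,k,s.\tag{4}$$

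A buy-at-bulk solution routed along simple paths gives a feasible point of the same cost. Let $z^k_e$ count the cables of type $k$ on $e$, and let $x^{s,k}_e$ be the flow from $s$ that they carry. Hence the optimal value $LP$ is at most the optimal cost $OPT$. The program can be solved in polynomial time, since (2) can be separated by minimum cut computations.

For $D\subseteq\mathcal S$, let $T(D)$ be a minimum spanning tree on $D\cup\{t\}$ with respect to $\ell$. We use the following classical bound, which is also an input to [12].

**Fact** (Goemans and Bertsimas [3]) *If $y\in\mathbb R^E_{\ge0}$ satisfies $y(\delta(X))\ge1$ for every $X\subseteq V\setminus\{t\}$ that meets $D$, then $\ell(T(D))\le2c(y)$.*

**Lemma 3** *Let $(x,z)$ be a feasible rational solution of the relaxation, and put $L_k=c(z^k)$.*

(i) *We have $\ell(T(\mathcal S))\le2\sum_kL_k$ and $R(\{t\})\le2\sum_ku_kL_k$.*

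(ii) *Given rationals $\sigma,\rho>0$, we can compute deterministically, in polynomial time, a tree $T$ with*

$$\sigma\,\ell(T)+\rho\,R(T)\le4\sum_kL_k\min\{\sigma,\rho u_k\}.$$

*Proof* Fix a set $B$ of cable types, which we think of as bought, and let $r_s=\sum_{k\notin B}c(x^{s,k})/w_s$. By (3),

$$\sum_sw_sr_s\le\sum_{k\notin B}u_kL_k.\tag{5}$$

For $D\subseteq\mathcal S$ consider

$$y=\sum_{k\in B}z^k+\sum_{s\in D}\sum_{k\notin B}\frac{x^{s,k}}{w_s}.$$

By (4), $y\ge\sum_kx^{s,k}/w_s$ for every $s\in D$. So by (2) the Fact applies, and gives

$$\ell(T(D))\le U(D),\qquad\text{where }\ U(D)=2\sum_{k\in B}L_k+2\sum_{s\in D}r_s.\tag{6}$$

Taking $B$ to contain all types and $D=\mathcal S$ gives the first bound in (i). Taking $B=\emptyset$ and $D=\{s\}$ gives $\ell(s,t)\le2r_s$, and the second bound follows from (5).

For (ii), take $B=\{k:\sigma\le\rho u_k\}$. Let $D$ contain each source $s$ independently with probability $p_s=\min\{1,\rho w_s/\sigma\}$. By (5),

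$$\sigma\,\mathbb E[U(D)]\le2\sum_kL_k\min\{\sigma,\rho u_k\}.\tag{7}$$

Let $d_s$ be the distance from $s$ to $(D\setminus\{s\})\cup\{t\}$. It is independent of the event $s\in D$. If $s\in D$, then $d_s$ is at most the length of the parent edge of $s$ in $T(D)$. Also $\rho w_s(1-p_s)\le\sigma p_s$, because either $p_s=1$ or $\rho w_s=\sigma p_s$. Therefore

$$\begin{aligned}
\rho\,\mathbb E[R(T(D))]&=\sum_s\rho w_s(1-p_s)\,\mathbb E[d_s]\le\sigma\sum_sp_s\,\mathbb E[d_s]\\
&=\sigma\,\mathbb E\Big[\sum_{s\in D}d_s\Big]\le\sigma\,\mathbb E[\ell(T(D))]\le\sigma\,\mathbb E[U(D)].
\end{aligned}$$

With (7), this shows that $\Phi(D)=\sigma U(D)+\rho R(T(D))$ has expectation at most the bound claimed in (ii).

This expectation can be evaluated in polynomial time for any probabilities $p$. Indeed, $\mathbb E[U(D)]$ is an explicit affine function of $p$. If $v_0,\dots,v_n$ lists $\mathcal S\cup\{t\}$ by increasing distance from $s$, and we set $p_t=1$, then

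$$\mathbb E[\ell(s,D\cup\{t\})]=\sum_j\ell(s,v_j)\,p_{v_j}\prod_{h<j}(1-p_{v_h}).$$

Now set each $p_s$ in turn to $0$ or $1$, whichever gives the smaller value of $\mathbb E[\Phi(D)]$. The old value is a convex combination of these two, so it never increases. We end with a fixed set $D$ for which $\Phi(D)$ meets the bound, and by (6) we may return $T(D)$. □

## 4 Single-Sink Buy-at-Bulk Network Design

### 4.1 The Deterministic Algorithm

It remains to select cable types whose prices rise and whose rates fall geometrically. Given $\gamma>0$, round every $\sigma_k$ and every $\rho_k$ up to the grid $\{\gamma3^j:j\in\mathbb Z\}$. Call the resulting pair $(\hat\sigma_k,\hat\rho_k)$ the *label* of type $k$. Labels serve only for the selection, and the cables keep their true prices and capacities. We will bound the cost of the algorithm by

$$F(\gamma)=\sum_kL_k\,(6\hat\sigma_k+8u_k\hat\rho_k).$$

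**Lemma 4** *For any $L_1,\dots,L_K\ge0$, some $\gamma$ in $\Gamma=\{\sigma_1,\dots,\sigma_K,\rho_1,\dots,\rho_K\}$ satisfies*

$$F(\gamma)\le\frac{28}{\ln3}\sum_k\sigma_kL_k.$$

*Proof* Let $\gamma=3^\theta$ with $\theta$ uniform in $[0,1)$. Rounding multiplies any fixed positive number by $3^\xi$, where $\xi$ is uniform in $[0,1)$. This factor has mean $2/\ln3$. Since $u_k\rho_k=\sigma_k$,

$$\mathbb E[F(\gamma)]=(6+8)\,\frac2{\ln3}\sum_k\sigma_kL_k.$$

So some $\gamma$ meets the bound. Decrease it until the grid first contains an element of $\Gamma$. No rounded value increases in the process, and that element generates the resulting grid. □

The algorithm is given in Fig. 1.

> **Buy-at-Bulk**$(G,c,t,\mathcal S,w,u,\sigma)$
>
> 1. (*LP Step*) Find an optimal solution $(x,z)$ of the relaxation, and let $L_k=c(z^k)$.
> 2. (*Selection Step*) Choose $\gamma\in\Gamma$ minimizing $F$. For each label that is minimal in the coordinatewise order, keep one type with that label. Renumber the types so that the kept ones are $1,\dots,m$, in increasing order of $\hat\sigma$.
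> 3. (*Tree Step*) Let $T_1=T(\mathcal S)$ and $T_{m+1}=\{t\}$. For $i=2,\dots,m$, obtain $T_i$ from Lemma 3(ii) with $\sigma=\sigma_i$ and $\rho=\rho_{i-1}+\rho_i$.
> 4. (*Joining Step*) Return the solution given by Theorem 2.

**Fig. 1** The deterministic algorithm

**Theorem 5** *For single-sink buy-at-bulk with splittable flow, the algorithm in Fig. 1 runs in deterministic polynomial time and returns a feasible solution of cost at most $\frac{28}{\ln3}\,LP$. In particular, its approximation ratio and the integrality gap of the relaxation are both less than $25.49$.*

*Proof* Feasibility and the running time follow from Theorem 2 and Lemma 3. Since $R(T_1)=0$, grouping the terms of (1) by tree bounds the cost by

$$\sigma_1\ell(T_1)+\sum_{i=2}^m\Big(\sigma_i\ell(T_i)+(\rho_{i-1}+\rho_i)R(T_i)\Big)+\rho_mR(\{t\}).$$

By Lemma 3 this is at most $4\sum_{k=1}^KL_kC_k$, where

$$C_k=\sigma_1+\sum_{i=2}^m\min\{\sigma_i,(\rho_{i-1}+\rho_i)u_k\}+\rho_mu_k.$$

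Distinct minimal labels are incomparable, and their entries lie on the grid. Hence $\hat\sigma_{i+1}\ge3\hat\sigma_i$ and $\hat\rho_{i+1}\le\hat\rho_i/3$ for $1\le i<m$.

Given any type $k$, choose a kept type $h$ with $\hat\sigma_h\le\hat\sigma_k$ and $\hat\rho_h\le\hat\rho_k$. Bound the minimum in $C_k$ by its first argument for $i\le h$ and by its second for $i>h$. Summing the two geometric series, we get

$$\begin{aligned}
C_k&\le\sum_{i=1}^h\sigma_i+u_k\Big(\rho_h+2\sum_{i=h+1}^m\rho_i\Big)\\
&\le\tfrac32\hat\sigma_h+2u_k\hat\rho_h\\
&\le\tfrac32\hat\sigma_k+2u_k\hat\rho_k.
\end{aligned}$$

The cost is therefore at most $F(\gamma)$. Lemma 4 completes the proof, since $\sum_k\sigma_kL_k=LP\le OPT$. □

### 4.2 Improved Guarantees from Other Rent-or-Buy Algorithms

If we compare with $OPT$ alone, the Tree Step may use any algorithm for the rent-or-buy problem of minimizing $\sigma\ell(T)+\rho R(T)$ over all trees.

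**Theorem 6** *Let $\lambda\ge2$. Suppose that rent-or-buy, with the given graph and weights and arbitrary rational $\sigma,\rho>0$, has a $\lambda$-approximation algorithm. Then polynomially many calls to it, and polynomial additional time, give a buy-at-bulk solution of cost at most $\frac{7\lambda}{\ln3}\,OPT$. The reduction is deterministic. If the given algorithm is randomized, the bound holds in expectation.*

*Proof* Use the given algorithm in the Tree Step, try every $\gamma\in\Gamma$, and return the cheapest solution. For the analysis, let $L_k$ be the total length of the cables of type $k$ in an optimal solution. Lemma 3(i) holds for these values. We claim that the rent-or-buy optimum is at most

$$Z=\sum_kL_k\min\{\sigma,\rho u_k\}.$$

Buy every edge on which the optimal solution has a cable with $\sigma\le\rho u_k$, and rent capacity for its flow on the other edges. This costs at most $Z$. Next reroute all weight along a shortest-path tree into $t$, counting bought edges as having length zero. The rent does not increase, so the new loads $f_e$ satisfy $\sum_ec_e\min\{\sigma,\rho f_e\}\le Z$.

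The loads do not decrease towards $t$. Hence $t$ and the edges with $\rho f_e\ge\sigma$ form a tree $T$, which the sources reach along the other edges. This gives $\sigma\ell(T)+\rho R(T)\le Z$, as claimed.

The proof of Theorem 5 now applies with $\lambda$ in place of $4$. It bounds the cost for each $\gamma$ by $\frac\lambda4F(\gamma)$, and Lemma 4 gives the result. □

*Remark 7* For unit weights, rent-or-buy has a deterministic 3.28-approximation [1, 13] and a randomized 2.8-approximation (see [1, 2]). When $\sigma\le\rho$ it is the Steiner tree problem, and a minimum spanning tree suffices. For unit weights, Theorem 6 thus gives a deterministic ratio of 20.90 and an expected ratio of 17.85. The same ratios follow for any other weights to which those two guarantees apply. Unlike Theorem 5, these figures rely on the cited analyses and do not bound the integrality gap.

## 5 Conclusion

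The trees of a buy-at-bulk solution can be chosen separately, on the original weights, and joined afterwards. This reduces the multi-stage derandomization of [12] to the single-stage one and to a rounding of prefix sums.

We chose base 3 to keep the arithmetic short, and the constant is not optimized. The argument uses splittable flow and the common sink in Lemma 1, where weight from one source is exchanged for weight from another. It therefore does not address the multicommodity rent-or-buy question raised in [12].
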